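# The First Significant Jump: A Sharp Threshold for Iterative Support Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The threshold–ISD algorithm of Wang and Yin sorts the magnitudes of a failed $\ell_1$ reconstruction and accepts every entry above the first jump larger than $\tau$. We ask what this jump detects and how many measurements it saves. For an $m\times n$ Gaussian matrix and a random signal of proportional sparsity, a jump arises by chance wherever an interval of length $\tau$ holds fewer than about $\log n$ entries on average. This yields a sharp recovery threshold. With $\tau=\theta\log n/m$, $\theta$ small, and any fixed number of iterations, the saving over basis pursuit is asymptotically $K\theta n$ for an explicit constant $K$.

For sparse Gaussian signals and the published jump size, capped at its initial value, the saving is asymptotic to an explicit multiple of $n/\sqrt{\log n}$. The limiting phase transition is therefore that of basis pursuit, whereas a jump size larger by a factor of order $\sqrt{\log n}$ strictly improves it. For rapidly decaying power-law signals, the published rule does not improve the limiting transition in any number of iterations.

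**Key words.** compressed sensing, iterative support detection, basis pursuit, phase transition, spacings.

**AMS subject classifications.** 94A12, 90C25, 60D05.

## 1 Introduction and Contributions

Compressive sensing seeks a sparse vector $\bar x\in\mathbb R^n$ from $m<n$ measurements $b=A\bar x$. The standard decoder is basis pursuit (BP), which is the case $I=\emptyset$ of

$$(\text{Truncated BP})\qquad \min_x\ \|x_{I^C}\|_1\quad\text{s.t.}\quad Ax=b.\tag{1}$$

Suppose that $A$ is Gaussian and $\bar x$ has about $\rho n$ nonzeros. Then BP passes from failure to success at $m\approx\psi n$ [10, 1], where

$$\psi=\psi(\rho):=\min_{\alpha\ge0}R(\alpha),\qquad R(\alpha):=\rho(1+\alpha^2)+(1-\rho)\,\mathbb E(|Z|-\alpha)_+^2,\tag{2}$$

and $Z$ is standard normal. We write $\alpha_*$ for the minimizer.

Iterative support detection (ISD), due to Wang and Yin [19], solves (1) repeatedly and reads each new $I$ from the previous solution $x$. Its implementation, threshold–ISD, cuts the sorted magnitudes at their "first significant jump", the first gap larger than a multiple of $\|x\|_\infty/m$. The explanation offered in [19] is that false nonzeros are clustered while true ones are spread out. The experiments there show a large gain over BP, but no recovery guarantee is given.

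We ask where the first jump lies and whether the gain persists as the dimension grows. The answer has three parts.

1. For jump size $\tau=\theta\log n/m$ with $\theta$ small, we determine the saving over BP, including its constant (Theorems 4.1 and 4.2). Above the threshold, one detection step suffices. Below it, the rule accepts all but $o(n)$ of the nonzeros, true or false, and no fixed number of iterations helps.

2. For sparse Gaussian signals and the jump size of [19], capped at its initial value, the threshold is
$$m=\psi n-\bigl(K_*+o(1)\bigr)\frac{n}{\sqrt{\log n}},\qquad K_*:=\frac{8\rho\,\alpha_*^2(3+\alpha_*^2)}{\sqrt\pi}\tag{3}$$
(Theorem 4.3). The gain is much wider than the $O(\sqrt n)$ transition window of BP, but it is a vanishing fraction of $n$.

3. For magnitudes $i^{-1/\lambda}$ with $\lambda<1$, the published rule accepts only $O(n^\lambda)$ entries, and again it does not improve the limiting transition (Theorem 4.4).

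The closest earlier result is due to Khajehnejad, Xu, Avestimehr and Hassibi [13]; see also [20]. They prove that a two-step version of reweighted $\ell_1$ minimization [7], which selects a prescribed number of the largest entries, strictly improves on $\psi$. Our sufficiency proof uses their idea that BP finds nearly all of the support when it has only just failed. Their result has no matching converse and does not cover a rule based on gaps. To our knowledge, neither a guarantee nor a threshold was known for the jump rule.

State evolution and Gaussian comparison [9, 4, 17, 14] describe the empirical distribution of an $\ell_1$ minimizer. The jump rule, however, reacts to a single empty interval where only $O(\log n)$ entries are expected, and the next program depends on that interval. Our main technical step, Lemma 3.2, works at this scale along the whole adaptive sequence of programs.

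Section 2 states the algorithm and the model. Section 3 analyzes failed reconstructions, and Section 4 proves the recovery and failure theorems. Section 5 discusses their limits.

## 2 Algorithmic Framework

We study the following form of threshold–ISD.

Input: $A$ and $b$.

1. Set $I^{(0)}\leftarrow\emptyset$.
2. For $s=0,1,2,\dots$:
   - (a) Let $x^{(s)}$ solve (1) with $I=I^{(s)}$. Stop if it has fewer than $m$ nonzeros.
   - (b) Sort its magnitudes as $a_1\le\dots\le a_n$. Put $\epsilon^{(s)}\leftarrow a_i$ for the least $i$ with $a_{i+1}-a_i>\tau^{(s)}$, or $\epsilon^{(s)}\leftarrow a_n$ if there is none.
   - (c) Put $I^{(s+1)}\leftarrow\{i:|x_i^{(s)}|>\epsilon^{(s)}\}$.

For sparse Gaussian signals, [19] runs at most nine iterations with

$$\tau^{(s)}=\max\Bigl\{\frac6{s+1},1\Bigr\}\frac{\|x^{(s)}\|_\infty}{m}.\tag{4}$$

**The model.** The matrix $A$ has i.i.d. standard normal entries and is independent of $\bar x$. Except in Subsection 4.4, the entries of $\bar x$ are independent copies of a variable $X$ that is zero with probability $1-\rho$ and otherwise has density $f$. Here $\rho\in(0,1)$ is fixed, and $f$ is symmetric, unimodal and Lipschitz. Sparse Gaussian signals have $f=\phi$, the standard normal density. We put

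$$\delta:=m/n,\qquad\Delta:=\psi-\delta,\qquad K:=4\rho f(0)\,\alpha_*^2\,(1+\alpha_*^2/3).$$

The equation $R'(\alpha_*)=0$ gives $\psi=\rho+(1-\rho)\mathbb P(|Z|>\alpha_*)$ and

$$2(1-\rho)\phi(\alpha_*)=\alpha_*\psi.\tag{5}$$

We write $\|\cdot\|$ for the Euclidean norm and "w.h.p." for "with probability tending to one as $n\to\infty$". Constants $c,C>0$ do not depend on $n$ or $\theta$.

**A heuristic calculation.** When BP has just failed, its false magnitudes behave like the positive values of $\sigma(|Z|-\alpha_*)$, with $\sigma\approx\alpha_*\Delta/K$. By (5), an interval of length $\tau$ near zero then holds about $\tau m\alpha_*/\sigma$ of them. There are $n^{1-o(1)}$ such intervals, so one of them should be empty exactly when this number is below $\log n$. For $\tau=\theta\log n/m$, that condition reads $\Delta>K\theta$. Sections 3 and 4 prove this prediction.

**Standard facts.** We use the following three.

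- **(F1)** Almost surely, for every $|I|\le m$, problem (1) has a unique solution, with at most $m-|I|$ nonzeros outside $I$. Indeed, projecting out the columns in $I$ leaves a BP problem with columns in general position; cf. [18]. Also, almost surely, any solution of $Ax=b$ with fewer than $m$ nonzeros equals $\bar x$. A failed iterate therefore has exactly $m$ nonzeros.
- **(F2)** [1, Theorem II and Proposition 4.5] Fix a signal with $k$ nonzeros. With probability at least $1-4e^{-t^2/8n}$, BP succeeds if $m\ge n\psi(k/n)+t$, and fails if $m\le n\psi(k/n)-2\sqrt{n/k}-t$.
- **(F3)** [6] Take at most $n$ independent random points and a class of sets of VC dimension $d$. With probability at least $1-e^{-2t^2/n}$, the number of points in every set of the class is within $C\sqrt{dn}+t$ of its mean.

## 3 Theoretical Analysis of Failed Reconstructions

Subsection 3.1 gives a comparison tool. Subsection 3.2 uses it to find jumps in every iterate, and Subsection 3.3 describes the first iterate in detail. In these two subsections we assume $\rho/2\le\delta\le(1+\psi)/2$. Subsection 3.4 gives a null space bound for sets $I$ that depend on $A$.

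### 3.1 Random Subspaces and Random Cones

The following lemma is a local form of the classical link between the Crofton and Steiner formulas [15, Section 6.5], which also underlies [1]. It plays the role of Gordon's comparison [12], and its proof is a Kac–Rice computation; see [2] for that method in a related setting. We include it as a tool.

**Lemma 3.1.** *Let $F$ be smooth and strongly convex on $\mathbb R^N$, with $\nabla F(0)\ne0$. Let $W$ be a uniformly random subspace of codimension $M$, where $2\le M\le N-2$, and let $\mathbf Z$ be a standard Gaussian vector. Let $w$ minimize $F$ over $W$, and let $w^\circ$ minimize $F$ over the cone*
$$\mathcal C=\{u:\langle u,\mathbf Z\rangle\ge\sqrt{M/N}\,\|u\|\|\mathbf Z\|\}.$$
*Then $w\ne0$ and $\nabla F(w)\neq0$ almost surely, and the following hold.*

*(a) $\mathbb P(w\in\mathcal E)\le C\sqrt N\,\mathbb P(w^\circ\in\mathcal E)$ for every Borel set $\mathcal E$, with $C$ absolute.*

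*(b) Given $w$, the law of $W$ has a density of $L^2$ norm at most $N$ with respect to the uniform law on $\{W:w\in W\subset\nabla F(w)^\perp\}$.*

*Proof.* Almost surely $W$ is not orthogonal to $\nabla F(0)$ and misses the global minimizer of $F$. This gives the first assertion.

Let $\Omega$ be the set of unit vectors $a$ with $\langle a,\nabla F(0)\rangle<0$. On the ray through $a\in\Omega$, the function $F$ has a unique minimizer $ra$, with $r=r(a)>0$. Put $\tilde F(a)=F(ra)$. Its spherical gradient is $r\nabla F(ra)$, and we delete from $\Omega$ the one point, if any, where this vanishes.

Let $\nu=\nabla\tilde F/\|\nabla\tilde F\|$, $T_a=\{a,\nu\}^\perp$ and $H=\nabla^2F(ra)$. For nonzero $\xi\in T_a$,
$$\nabla^2\tilde F(\xi,\xi)=r^2\bigl[H(\xi,\xi)-H(a,\xi)^2/H(a,a)\bigr]>0.$$
Hence $L_a:=\nabla^2\tilde F|_{T_a}/\|\nabla\tilde F\|$ is positive definite. The direction $a_W=w/\|w\|$ is the only critical point of $\tilde F$ on $W\cap\Omega$, and it is nondegenerate.

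Put $d=N-M$. Choose a uniform unit vector $a\in W$ and write $W=\mathbb Ra\oplus U$ with $U\perp a$. For a continuous test function $\Xi(a,W)$ with compact support in $\{a\in\Omega\}$, consider
$$\lim_{t\to0}\frac{\mathbb E\bigl[\Xi(a,W)\,|\det(\nabla^2\tilde F|_U)|\,\mathbf 1\{\|P_U\nabla\tilde F\|\le t\}\bigr]}{\operatorname{vol}(tB^{d-1})}.$$
Conditioning on $W$ and changing variables near $a_W$ gives the value $\mathbb E\,\Xi(a_W,W)/|S^{d-1}|$. If we condition on $a$ instead, the probability of the event divided by $\operatorname{vol}(tB^{d-1})$ tends to $|S^{M-1}|/(|S^{N-2}|\,\|\nabla\tilde F\|^{d-1})$, and on that event $U$ becomes uniform in $T_a$. Therefore
$$\mathbb E\,\Xi(a_W,W)=c_0\int_\Omega\mathbb E_{U\subset T_a}\bigl[\Xi(a,\mathbb Ra\oplus U)\det(L_a|_U)\bigr]\,da,\qquad c_0=\frac{|S^{M-1}||S^{d-1}|}{|S^{N-2}|},\tag{6}$$
where $da$ is normalized surface measure. In particular, $a_W$ has density $c_0\,e_{d-1}(L_a)/\binom{N-2}{d-1}$, where $e_j$ is the $j$th elementary symmetric function of the eigenvalues.

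Let $\cos\omega=\sqrt{M/N}$. If $\mathbf Z/\|\mathbf Z\|=a\cos\omega+\nu\sin\omega$, then $\nu$ lies in the dual cone of $\mathcal C$, so $w^\circ=ra$. The map $a\mapsto a\cos\omega+\nu\sin\omega$ is thus injective. Its differential acts on $T_a$ as $\cos\omega+\sin\omega\,L_a$, and it sends $\nu$ to $\nu\cos\omega-a\sin\omega$ modulo $T_a$. Its Jacobian is therefore
$$\det(\cos\omega+\sin\omega\,L_a)\ge\cos^{M-1}\!\omega\,\sin^{d-1}\!\omega\;e_{d-1}(L_a).$$
By Stirling's formula, $c_0\big/\bigl[\binom{N-2}{d-1}\cos^{M-1}\omega\sin^{d-1}\omega\bigr]\le C\sqrt{Md/N}$. This proves (a).

By (6), the density in (b) is $\det(L_a|_U)$ divided by its mean. In an eigenbasis of $L_a$, the Cauchy–Binet formula writes this determinant as a positive combination of squared maximal minors of an orthonormal basis of $U$. These all have the same law.

Multiplying one of them by an independent Gaussian Gram determinant gives the squared determinant of a $(d-1)\times(d-1)$ Gaussian matrix, a product of independent $\chi_j^2$ variables. So the ratio of its second moment to its squared mean is at most $\prod_{j<d}(1+2/j)\le N^2$. Minkowski's inequality gives (b). □

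If $w^\circ$ and $g^\circ=\nabla F(w^\circ)$ are nonzero, optimality over $\mathcal C$ says that they are orthogonal and that $\mathbf Z$ lies between them, at angle $\omega$ from $w^\circ$. Hence, for some $\sigma,\lambda>0$,

$$w^\circ+\lambda g^\circ=\sigma\mathbf Z,\qquad\lambda^2\|g^\circ\|^2=(1-M/N)\,\sigma^2\|\mathbf Z\|^2.\tag{7}$$

For nonsmooth convex $F$, the same holds with a subgradient that certifies optimality. To apply the lemma to (1), we use

$$F_{I,\mu}(v)=\sum_{i\notin I}\sqrt{(\bar x_i+v_i)^2+\mu^4}+\mu\|v\|^2.\tag{8}$$

This is within $n\mu^2$ of $\|(\bar x+v)_{I^C}\|_1+\mu\|v\|^2$. As $\mu\to0$, its minimizer over a closed convex set therefore tends to the least-norm minimizer of $\|(\bar x+v)_{I^C}\|_1$, whenever minimizers exist.

When BP fails, the gradients for $I=\emptyset$ also converge. Their limit is the unique $g\perp\ker A$ that equals $\operatorname{sign}(x^{(0)})$ on the support of $x^{(0)}$. Testing against continuous functions shows that (a) and (b) hold for BP on the event that it fails, with $w=x^{(0)}-\bar x$ and with $g$ in place of $\nabla F(w)$.

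### 3.2 Existence of Jumps

Throwing somewhat fewer than $L\log L$ independent points into $L$ bins leaves a bin empty. The next lemma shows that the entries of every ISD iterate obey the same law, however the thresholds are chosen. Conditioning on earlier primal and dual vectors follows the idea of [5, 4].

**Lemma 3.2.** *Fix $T\ge0$ and $\gamma\in(0,1/4]$. W.h.p. the following holds for all thresholds $\epsilon^{(0)},\dots,\epsilon^{(T-1)}\ge0$, all $s\le T$ and all integers $L\in[n^{1-\gamma},n]$. If a compact interval $J$ contains $|x_i^{(s)}|$ for at most $(1-3\gamma)L\log n$ indices $i$, then some open subinterval of length $|J|/L$ contains no $|x_i^{(s)}|$.*

*Proof.* Call a vector *bad* if, for some such $L$, some $J$ contains at most $(1-3\gamma)L\log n$ of its magnitudes while each of the $L$ equal open bins of $J$ contains one. The bad vectors form an open set.

*Step 1: smoothing.* Fix $d_1,\dots,d_T\in\{0,\dots,m\}$ and $\mu>0$. Let $v^s$ minimize $F_{I_s,\mu}$ over $W=\ker A$, and put $x^s=\bar x+v^s$ and $g^s=\nabla F_{I_s,\mu}(v^s)$. Here $I_0=\emptyset$, and $I_s$ is the set where $|x_i^{s-1}|$ exceeds the $(d_s+1)$st largest magnitude of $x^{s-1}$.

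Every run of ISD is the limit as $\mu\to0$ of the smoothed run with $d_s=|I^{(s)}|$. By Fatou's lemma and a union bound over $(d_s)$, it suffices to show that a smoothed run has a bad iterate with probability at most $e^{-cn^\gamma}$, uniformly in $\mu$.

*Step 2: an auxiliary run.* Fix $\bar x$ and a history $(v^t,g^t)_{t<s}$ whose spans $V=\operatorname{span}(v^t)$ and $G=\operatorname{span}(g^t)$ are orthogonal. Let $\pi_s$ be the probability that the completed run has a bad iterate, when the remaining steps use one subspace $W$ drawn uniformly subject to $V\subset W\subset G^\perp$.

On $E=(V+G)^\perp$, the function $F(w)=\min_{u\in V}F_{I_s,\mu}(w+u)$ is smooth and strongly convex. The next iterate is $v^s=w+u(w)$, where $w$ minimizes $F$ over the uniform subspace $W\cap E$ and $u(w)$ attains the inner minimum. We have $g^s\perp V$ and $P_Eg^s=\nabla F(w)$.

Define an auxiliary run by using the cone minimizer $w^\circ$ instead of $w$, with axis $P_E\mathbf Z^s$ for a fresh Gaussian vector $\mathbf Z^s$. If $\nabla F(0)=0$, both runs take $w=0$. Otherwise we discard the auxiliary run when $w^\circ=0$ or $\nabla F(w^\circ)=0$. In a surviving run the two spans remain orthogonal.

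Lemma 3.1(b), the Cauchy–Schwarz inequality and Lemma 3.1(a) give
$$\pi_s\le Cn^{5/4}\,(\mathbb E^\circ\pi_{s+1})^{1/2},$$
where $\mathbb E^\circ$ averages over one auxiliary step and discarded runs contribute zero. Iterating with Jensen's inequality, and averaging over $\bar x$, we obtain
$$\mathbb E\pi_0\le Cn^{5/2}\,p^{\,2^{-T-1}},\tag{9}$$
where $p$ is the probability that the auxiliary run survives and has a bad iterate.

By (7) and induction, a surviving run satisfies
$$v_i^s+\lambda_sg_i^s=\sum_{t\le s}a_{st}Z_i^t+\sum_{t<s}b_{st}g_i^t,\qquad g_i^s=\frac{\mathbf 1\{|x_i^{s-1}|\le e_s\}\,x_i^s}{\sqrt{(x_i^s)^2+\mu^4}}+2\mu v_i^s\tag{10}$$
for some real parameters $\Theta=(\lambda_s,a_{st},b_{st},e_s)$ with $\lambda_s>0$. For $s=0$ the indicator is one.

The left side of the first equation is strictly increasing and onto as a function of $v_i^s$. So, for each $\Theta$, (10) defines $x_i^s$ as a function of $\xi_i=(\bar x_i,Z_i^0,\dots,Z_i^T)$ alone. This function is semialgebraic in $(\xi_i,\Theta,\mu)$, with complexity depending only on $T$. The $\xi_i$ are i.i.d.

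*Step 3: counting.* First throw $n$ independent points into $L$ disjoint bins with arbitrary probabilities $p_j$, where points may also miss all bins. We claim that
$$\mathbb P\bigl(\text{all bins are hit, by at most }(1-3\gamma)L\log n\text{ points in total}\bigr)\le e^{-cn^\gamma}.\tag{11}$$
If $n\sum_jp_j\ge(1-\frac52\gamma)L\log n$, this is Chernoff's bound. Otherwise at least $\gamma L/2$ bins have $np_j\le(1-2\gamma)\log n$, and each of them is empty with probability at least $n^{2\gamma-1}/2$. Bin counts are negatively associated [11], so all these bins are hit with probability at most $\exp(-\gamma Ln^{2\gamma-1}/4)$. This proves (11).

To make the bound uniform in $\Theta$, draw a pool of $n^3$ independent copies of $\xi_1$ and sample $n$ of them with replacement. With probability at least $1/2$ there is no repetition, and conditionally on this the sample is i.i.d.

Each choice of $(\Theta,s,J,L)$ assigns every pool point to one of the $L$ bins or to none. By quantifier elimination, the assignment is determined by the signs of $n^{O(1)}$ polynomials of bounded degree in boundedly many real parameters. There are only $n^{O(1)}$ such sign patterns [3]. Apply (11) to each assignment, conditionally on the pool. This gives $p\le n^{O(1)}e^{-cn^\gamma}$, and (9) completes the proof. □

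### 3.3 The Failed BP Solution

Let $Z$ be standard normal and independent of $X$. Call $z\in\mathbb R^n$ *typical* if:

- $\|z\|_\infty\le3\sqrt{\log n}$ and $\bigl|\|z\|^2/n-1\bigr|\le n^{-1/3}$;
- the empirical law of the pairs $(\bar x_i,z_i)$ is within $n^{-1/3}$ of the law of $(X,Z)$ on every intersection of at most four open or closed half-planes.

Write $\operatorname{soft}(y;t)=\operatorname{sign}(y)(|y|-t)_+$. The next lemma is the state evolution description of BP [9, 4], in the quantitative form that we need near the transition.

**Lemma 3.3.** *W.h.p., either $x^{(0)}=\bar x$, or $x^{(0)}=\operatorname{soft}(\bar x+\sigma z;\alpha\sigma)$ for a typical $z$ and numbers $0<\sigma\le C$ and $c\le\alpha\le C$ satisfying*
$$\sigma\le C\Delta+O(n^{-1/3}),\qquad\alpha=\alpha_*+O(\sigma+n^{-1/3}),\qquad\Delta=\frac K{\alpha_*}\sigma+O(\sigma^2+n^{-1/3}).\tag{12}$$
*In the second case, at least $c\sigma n-n^{2/3}$ indices have $x_i^{(0)}=0$ and $|\bar x_i|\ge c\sigma$.*

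*Proof.* By (F3) and Gaussian tail bounds, a Gaussian vector is typical with probability $1-O(n^{-3})$. Apply Lemma 3.1(a) and (7), with $\alpha=\lambda/\sigma$. W.h.p. a failed solution has the stated form, and $y_i=\bar x_i/\sigma+z_i$ satisfies
$$\#\{i:|y_i|>\alpha\}=m,\qquad\sum_i\min(y_i^2,\alpha^2)=(1-\delta)\|z\|^2.$$
These equations give $\alpha\le C$. With $Y=X/\sigma+Z$, typicality then yields
$$P_1:=\mathbb P(|Y|\le\alpha)=1-\delta+O(n^{-1/3}),\qquad P_2:=\mathbb E\min(Y^2,\alpha^2)=1-\delta+O(n^{-1/3}).\tag{13}$$
The density of $Y$ is at most $\phi(0)$, so $\alpha\ge c$. As $\sigma\to\infty$, the difference $P_1-P_2$ tends to $\alpha\,\mathbb E(|Z|-\alpha)_+>0$, uniformly for $\alpha\in[c,C]$. Hence $\sigma\le C$.

Given $X\ne0$, the density of $Y$ on $[-\alpha,\alpha]$ is $\sigma f(0)+O(\sigma^2)$. Direct integration gives
$$P_2-P_1=\tfrac12\alpha R'(\alpha)+O(\sigma),$$
$$1-2P_1+P_2=R(\alpha)-4\rho f(0)\,\alpha(1+\alpha^2/3)\,\sigma+O(\sigma^2).$$
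Since $R''\ge2\rho$, these identities and (13) prove the last two relations in (12).

For a small constant $c_1$, the event $\mathcal H=\{c_1\sigma\le X\le2c_1\sigma,\ -\alpha\le Y\le0\}$ has probability at least $c\sigma$. Typicality gives the last assertion of the lemma.

It remains to bound $\sigma$ by $\Delta$. Let $G$ be $Y/\alpha$ clipped to $[-1,1]$, and let $V=Z-\alpha G$. Then $G$ is a subgradient of $|\cdot|$ at $X/\sigma+V$. Gaussian integration by parts gives
$$\mathbb EVZ=1-P_1,\qquad\mathbb EV^2=1-2P_1+P_2,\qquad\mathbb EVG=(P_1-P_2)/\alpha.$$
Let $G_0=\operatorname{sign}X$ if $X\neq0$, and let $G_0$ be $Z/\alpha_*$ clipped to $[-1,1]$ otherwise. Then $\mathbb E(Z-\alpha_*G_0)^2=\psi$. Monotonicity of subgradients gives $V(G-G_0)\ge0$, and this product is at least $c_1$ on $\mathcal H$. Thus, up to errors $O(n^{-1/3})$,
$$\delta+c\sigma\le\mathbb EV(Z-\alpha_*G_0)\le\sqrt{\delta\psi}\le\delta+\Delta/2.\qquad□$$

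The factor $\sqrt n$ in Lemma 3.1 is too large for ruling out a single gap with the sharp constant. For that purpose we use an exact law.

**Lemma 3.4.** *Condition on $\bar x$ and on the sign vector of a failed $x^{(0)}$ with $r\ge3$ false nonzeros. Condition also on the sum and the sum of squares of their magnitudes. These magnitudes are then uniformly distributed on the set of points of $(0,\infty)^r$ with the given two sums.*

*Proof.* Let $e$ be the sign vector and $B$ its support. Up to a null set, $\operatorname{sign}(x^{(0)})=e$ exactly when
$$\|A^\top A_B^{-\top}e_B\|_\infty\le1\qquad\text{and}\qquad\operatorname{sign}(A_B^{-1}b)=e_B.$$
Let $O$ be an orthogonal map that fixes $e$ and acts only on the coordinates in $B\setminus\operatorname{supp}(\bar x)$. Replacing $A$ by $AO^\top$ preserves the law of $A$, the vector $b$ and the first condition. It replaces $A_B^{-1}b$ by $OA_B^{-1}b$. Given the first condition, $A_B^{-1}b$ is therefore uniform on each orbit of these maps. The second condition restricts the orbit to an orthant. □

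### 3.4 A Uniform Truncated Null Space Bound

The proof of [19, Lemma 3.1] treats a prescribed truncation set. Ours depends on $A$, so we need a bound for all sets at once. It follows from the standard volume ratio argument [16].

**Lemma 3.5.** *For each $c_2>0$ there is $r_0>0$ such that, w.h.p.,*
$$\|v_{I^C}\|_1\ge r_0\sqrt n\,\|v_{I^C}\|\qquad\text{for all }v\in\ker A\text{ and all }|I|\le m-c_2n.$$

*Proof.* Fix $I$, and let $P$ project onto the orthogonal complement of the columns in $I$. By volume comparison, the unit vectors supported on $I^C$ with $\ell_1$ norm at most $r_0\sqrt n$ have an $r_0$-net of size $C^n$, with $C$ absolute.

If $\|A\|\le3\sqrt n$ and the inequality fails, some net point $u$ has $\|PAu\|\le3r_0\sqrt n$. For a fixed $u$ and small $r_0$, this has probability at most $(Cr_0/\sqrt{c_2})^{c_2n}$. If $r_0$ is small enough, the sum over the net and over all $I$ tends to zero. □

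## 4 Threshold–ISD for Fast Decaying Signals

In Subsections 4.1 and 4.2 we fix $\eta\in(0,1)$ and let
$$\tau_*:=\frac{\theta\log n}{m},\qquad\frac1{\log n}\le\theta\le\theta_0.$$
Here $\theta$ may depend on $n$, and $\theta_0=\theta_0(\eta,\rho,f)>0$ is sufficiently small. We write $a\approx a'$ if $a/a'$ is as close to one as we please once $\theta_0$ is small and $n$ is large.

### 4.1 A Sufficient Recovery Condition

**Theorem 4.1.** *If $m\ge n\bigl(\psi-(1-\eta)K\theta\bigr)$, then w.h.p., for every $\tau^{(0)}\in[\tau_*,2\tau_*]$, either $x^{(0)}=\bar x$ or $x^{(1)}=\bar x$.*

*Proof.* By (F2) we may assume $\delta\le(1+\psi)/2$. Suppose that BP fails. Lemma 3.3 gives $\delta\approx\psi$, $\alpha\approx\alpha_*$ and
$$\sigma\le(1-\tfrac34\eta)\,\alpha_*\theta.\tag{14}$$

*Step 1: there is no jump near zero.* The false magnitudes are $\sigma(|z_i|-\alpha)$, over the indices with $\bar x_i=0$ and $|z_i|>\alpha$. Let $r$ be their number, and let
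$$p_*(u)=\frac{\phi(\alpha_*+u)}{\mathbb P(Z>\alpha_*)},\qquad u\ge0.$$
Divide the false magnitudes by the number $\hat\sigma$ that makes their average equal to the mean of $p_*$, and call the results $u_1,\dots,u_r$. By typicality, $\hat\sigma\approx\sigma$, and the second empirical moment of the $u_i$ is close to that of $p_*$. Also $rp_*(0)\approx\alpha_*m$ by (5).

Condition as in Lemma 3.4, on values for which $r$ and this second moment are as just described. The moment map of the family $p(u)\propto e^{-au-a'u^2}$ on $(0,\infty)$ is a local diffeomorphism. We can thus choose $(a,a')$ near $(\alpha_*,1/2)$ so that $p$ matches the first two empirical moments.

By Lemma 3.4, the $u_i$ have the law of independent samples from $p$ conditioned on $\Sigma=(\sum u_i,\sum u_i^2)$; cf. [8]. For an interval $J$ of length $o(1)$, it follows that
$$\mathbb P(\text{no }u_i\in J\mid\Sigma)=(1-p(J))^r\,\frac{q_J(\Sigma)}{q(\Sigma)}\le Ce^{-rp(J)}.\tag{15}$$
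Here $q$ and $q_J$ are the densities of the two sums under $p$ and under $p$ conditioned to avoid $J$.

To justify the inequality, note that these one-point densities have uniformly bounded variation and uniform Gaussian tails. By van der Corput's lemma, the characteristic functions of $(u,u^2)$ are uniformly $O(\|t\|^{-1/4})$. By compactness in $L^1$, their moduli stay away from one outside any neighborhood of zero, and the covariances are uniformly nondegenerate. Fourier inversion therefore gives a uniform local central limit theorem. Thus $q_J\le C/r$, while $q(\Sigma)\ge c/r$ because $\Sigma$ is the mean under $p$.

Put $\ell=(1+\eta/2)\log n/(rp_*(0))$. By (14), $\ell\hat\sigma<\tau_*$. Choose $t_0>0$, depending only on $\eta$ and $\rho$, so that $p\ge(1-\eta/8)p_*(0)$ on $[0,2t_0]$.

Consider the $O(n)$ subintervals of $[0,2t_0]$ with length $(1-\eta/8)\ell$ and left endpoint in $(\eta\ell/16)\mathbb Z$. By (15), each is empty with probability at most $Cn^{-1-\eta/8}$. So w.h.p. every open interval of length $\ell$ that starts in $[0,t_0]$ contains some $u_i$.

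It follows that $\epsilon^{(0)}>t_0\hat\sigma$. By typicality, at least $c_2n$ false nonzeros lie below this level, where $c_2>0$ does not depend on $\theta$. Hence
$$|I^{(1)}|\le m-c_2n.\tag{16}$$

*Step 2: there is a jump below $2\sqrt\theta$.* Apply Lemma 3.2 with $\gamma=1/6$, $L=\lceil4n/\log n\rceil$ and $J=[\sqrt\theta,2\sqrt\theta]$. Its counting hypothesis holds because there are only $n$ entries. We obtain an empty interval of length $\sqrt\theta/L>2\tau_*$.

There are magnitudes on both sides of $J$, so $\epsilon^{(0)}\le2\sqrt\theta$. By typicality, the set $S'=\operatorname{supp}(\bar x)\setminus I^{(1)}$ has at most $C\sqrt\theta\,n$ elements.

*Step 3: recovery.* Write $I=I^{(1)}$ and let $0\ne v\in\ker A$. Since $A_I$ is injective, $v_{I^C}\ne0$. By (16) and Lemma 3.5,
$$\|v_{S'}\|_1\le\sqrt{|S'|}\,\|v_{I^C}\|\le\frac{C\theta^{1/4}}{r_0}\|v_{I^C}\|_1<\tfrac12\|v_{I^C}\|_1.$$
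As in [19, Theorem 3.1], the triangle inequality gives $\|(\bar x+v)_{I^C}\|_1>\|\bar x_{I^C}\|_1$. Hence $x^{(1)}=\bar x$. □

In particular, a small constant $\theta$ saves a positive fraction of the measurements needed by BP.

### 4.2 Iterative Behavior Below the Threshold

For the next lemma, assume $\delta\ge\rho/2$ and $\Delta\ge(1+\eta)K\theta$. By (F2), BP fails w.h.p. Take $\sigma,\alpha,z$ from Lemma 3.3, so that $c/\log n\le\sigma\le C$, and put $B=\operatorname{supp}(x^{(0)})$.

Let $p_\sigma$ be the density of $X+\sigma Z$, and define
$$\Lambda:=2np_\sigma(\alpha\sigma)=2n\Bigl(\frac{(1-\rho)\phi(\alpha)}\sigma+O(1)\Bigr).$$
Then $cn\le\Lambda\le Cn/\sigma$. The density $p_\sigma$ is symmetric and unimodal, so typicality gives
$$\#\{i\in B:x_i^{(0)}\in J\}\le\tfrac12\Lambda|J|+O(n^{2/3})\qquad\text{for every interval }J\subset\mathbb R.\tag{17}$$
We also have
$$\tau_*\Lambda\le(1-\eta/4)\log n.\tag{18}$$
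Indeed, if $\sigma\ge\sqrt\theta$, then $\tau_*\Lambda/\log n\le C\sqrt\theta$. Otherwise (5) and (12) give $\tau_*\Lambda/\log n\approx\theta\alpha_*/\sigma\approx K\theta/\Delta\le1/(1+\eta)$.

The danger is that exchanging a few columns might push many entries toward zero and close the gaps there. The following lemma excludes this.

**Lemma 4.1.** *Fix $\beta\in(0,1/2]$ and put $H=n^{-\beta/3}$. W.h.p., every solution of $Ax=b$ with at most $n^{1-\beta}$ nonzeros outside $B$ has at most $(1+o(1))\Lambda H$ nonzero entries of magnitude at most $H$.*

*Proof.* Let $v=x^{(0)}-\bar x$ and let $g$ be the dual vector of BP. Condition on $(\bar x,v,g)$ with the properties in Lemma 3.3. By Lemma 3.1(b), we may take $W=\ker A$ to be uniform subject to $v\in W\subset g^\perp$, provided that we obtain a failure probability $o(n^{-2})$.

Put $q=\lfloor n^{1-\beta}\rfloor$ and fix $D\supset B$ with $|D|=m+q$. The solutions supported in $D$ are $x^{(0)}+h$ with $h\in W\cap\mathbb R^D$. Let $P$ be the projection onto $E=\mathbb R^D\cap g^\perp$, and set
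$$p=\frac{Pv}{\|v\|},\qquad\kappa=\sqrt{1-\|p\|^2},\qquad Q=P+\frac{pp^\top}{\kappa(1+\kappa)}.$$

Lemma 3.3 gives $\|v\|_\infty\le C\sigma\sqrt{\log n}$ and $\|v_{D^C}\|\ge c\sigma\sqrt{n/\log n}$. The unit vector $\hat g=g_D/\|g_D\|$ satisfies $\|\hat g\|_\infty\le m^{-1/2}$. Hence
$$\kappa\ge\|v_{D^C}\|/\|v\|\ge c/\log n,\qquad\|p\|_\infty\le C\log n/\sqrt n.$$

Let $\Pi$ project onto $v^\perp$. On $E$, the map $Q$ stretches $p$ by $1/\kappa$ and fixes its orthogonal complement, so $\Pi Q$ is an isometry from $E$ onto $\Pi E$. A vector $h\in E$ lies in $W$ exactly when $\Pi h$ lies in $W\cap v^\perp$. The latter is a uniform subspace of codimension $m-1$ in $\{v,g\}^\perp$, and it meets $\Pi E$ in a uniform $q$-dimensional subspace. Therefore $W\cap\mathbb R^D$ has the law of
$$\{Q\Gamma y:y\in\mathbb R^q\},$$
where $\Gamma$ is a $|D|\times q$ standard Gaussian matrix.

With probability at least $1-Ce^{-cq\log^2n}$, two things hold.

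First, $\|\Gamma^\top\hat g\|$ and $\|\Gamma^\top p\|$ are at most $\sqrt q\log n$. This gives
$$\|Q\Gamma y-\Gamma y\|_\infty\le\zeta\|y\|\quad\text{for all }y,\qquad\zeta:=Cn^{-\beta/2}\log^3n.$$

Second, by (F3) for slabs in $\mathbb R^{q+1}$, the count
$$N(y)=\#\{i\in B:|x_i^{(0)}+(\Gamma y)_i|\le H+\zeta\|y\|\}$$
is within $2\sqrt{qn}\log n=o(nH)$ of its mean for all $y$.

If $\|y\|\le\log n$, then (17) bounds this mean by $\Lambda(H+\zeta\log n)+O(n^{2/3})=(1+o(1))\Lambda H$. If $\|y\|>\log n$, the bound on the Gaussian density shows that the mean is at most $m(H/\|y\|+\zeta)=o(nH)$.

The entries outside $B$ contribute at most $q=o(nH)$, and $\Lambda\ge cn$. A union bound over the at most $n^q$ sets $D$ completes the proof. □

Lemmas 3.2 and 4.1 give the converse of Theorem 4.1.

**Theorem 4.2.** *Fix $T$. If $m\le n\bigl(\psi-(1+\eta)K\theta\bigr)$, then w.h.p., for every choice of jump sizes $0<\tau^{(s)}\le\tau_*$, none of $x^{(0)},\dots,x^{(T)}$ equals $\bar x$.*

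*Proof.* If $\delta<\rho/2$, then w.h.p. $\bar x$ has more than $m$ nonzeros, and (F1) applies. Otherwise put $\gamma=\eta/16$ and $\beta_s=4^{-s}\gamma$. Work on the events of Lemmas 3.2 and 3.3, and of Lemma 4.1 for $\beta_0,\dots,\beta_T$.

We show by induction that $x^{(s)}$ has at most $n^{1-\beta_s}$ nonzeros outside $B$. This suffices, because $\bar x$ has at least $cn/\log n$ nonzeros outside $B$ by Lemma 3.3. The case $s=0$ is trivial.

Assume the claim for $s$. Then $x^{(s)}\neq\bar x$, so $x^{(s)}$ has $m$ nonzeros. Put
$$H=n^{-\beta_s/3},\qquad J=[\tau_*,H],\qquad L=\lfloor H/\tau_*\rfloor-2\in[n^{1-\gamma},n].$$
By Lemma 4.1 and (18), the number of magnitudes in $J$ is at most
$$(1+o(1))\Lambda H\le(1-3\gamma)L\log n.$$
Lemma 3.2 supplies an empty subinterval of length $|J|/L>\tau_*$. Since $\Lambda H=o(n)$, some magnitudes lie above it. Thus $\epsilon^{(s)}\le H$, and
$$m-|I^{(s+1)}|\le2\Lambda H.$$

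By (F1), $x^{(s+1)}$ has at most $2\Lambda H$ nonzeros outside $I^{(s+1)}\subset\operatorname{supp}(x^{(s)})$. It therefore has at most $n^{1-\beta_s}+2\Lambda H\le n^{1-\beta_{s+1}}$ nonzeros outside $B$. □

The proof explains the failure. The rule stops at a chance gap near the bottom of the list, accepts almost every false nonzero, and leaves the next program only $o(n)$ columns to exchange.

### 4.3 Sparse Gaussian Signals

We now use the published jump sizes (4), replacing $\tau^{(s)}$ by $\min\{\tau^{(s)},\tau^{(0)}\}$ for $s\ge1$. This cap has no effect unless $\|x^{(s)}\|_\infty>2\|x^{(0)}\|_\infty$.

**Theorem 4.3.** *Let $f=\phi$, $\tau^{(0)}=6\|x^{(0)}\|_\infty/m$ and $0<\tau^{(s)}\le\tau^{(0)}$. Fix $T\ge1$ and $\eta\in(0,1)$, and let $K_*$ be as in (3).*

*(a) If $m\ge\psi n-(1-\eta)K_*n/\sqrt{\log n}$, then w.h.p. $x^{(0)}=\bar x$ or $x^{(1)}=\bar x$.*

*(b) If $m\le\psi n-(1+\eta)K_*n/\sqrt{\log n}$, then w.h.p. none of $x^{(0)},\dots,x^{(T)}$ equals $\bar x$.*

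*Proof.* As before, we may assume $\rho/2\le\delta\le(1+\psi)/2$. Put $\theta_1=6\sqrt{2/\log n}$, so that $K\theta_1=K_*/\sqrt{\log n}$. W.h.p. $\|\bar x\|_\infty=(1+o(1))\sqrt{2\log n}$. If BP fails, Lemma 3.3 gives $\|x^{(0)}-\bar x\|_\infty\le C\sigma\sqrt{\log n}$, and hence
$$\tau^{(0)}=\bigl(1+o(1)+O(\sigma)\bigr)\,\theta_1\log n/m.$$

In (a), $\sigma\to0$ by (12). Apply Theorem 4.1 with $\theta=(1-\eta/4)\theta_1$ and with $\eta/2$ in place of $\eta$.

In (b), apply Theorem 4.2 with $\eta/2$ in place of $\eta$. When $\Delta\le(\log n)^{-1/4}$, we again have $\sigma\to0$, and we take $\theta=(1+\eta/4)\theta_1$. Otherwise we use $\sigma\le C$ and take $\theta=C'\theta_1$ with a large constant $C'$. □

### 4.4 Power-Law Signals

For power-law signals, [19] again uses a multiple of $\|x^{(s)}\|_\infty/m$. When the decay is rapid, this jump size is too large rather than too small. The next theorem needs neither a cap nor a bound on the number of iterations. It covers the rates $\lambda=1/3$ and $\lambda=0.8$ tested in [19].

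**Theorem 4.4.** *Let $\bar x$ have $k=\lfloor\rho n\rfloor$ nonzeros, with magnitudes $i^{-1/\lambda}$ for $1\le i\le k$, where $0<\lambda<1$. Suppose that $\tau^{(s)}\ge c\|x^{(s)}\|_\infty/m$ for all $s$, and that $m/n$ tends to a limit in $(0,\psi)$. Then w.h.p. $|I^{(s)}|\le Cn^\lambda$ and $x^{(s)}\ne\bar x$ for all $s$.*

*Proof.* By Lemma 3.5 with $I=\emptyset$, any set of at most $n_0=\lfloor r_0^2n/64\rfloor$ indices carries at most $1/8$ of the $\ell_1$ norm of a vector in $\ker A$. Let $S_0$ index the $n_0$ largest magnitudes of $\bar x$.

Suppose that $I=I^{(s)}$ has at most $n_0$ elements, and put $v=x^{(s)}-\bar x$. Optimality gives
$$\|v_{(I\cup S_0)^C}\|_1\le\|v_{S_0}\|_1+2\|\bar x_{S_0^C}\|_1,$$
so $\|v\|_1\le4\|\bar x_{S_0^C}\|_1\le Cn^{1-1/\lambda}$. Thus $\|x^{(s)}\|_\infty\ge1/2$ and $\tau^{(s)}\ge c/n$. Every detected magnitude exceeds $\tau^{(s)}$, so
$$|I^{(s+1)}|\le\#\{i:|\bar x_i|>\tau^{(s)}/2\}+2\|v\|_1/\tau^{(s)}\le C(n^\lambda+n^{2-1/\lambda})\le Cn^\lambda.$$
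The first assertion follows by induction.

There are $e^{o(n)}$ sets $I$ of this size. If $\bar x$ uniquely solves (1) for one of them, then BP with the matrix $A_{I^C}$ recovers $\bar x_{I^C}$. By (F2) this has probability at most $e^{-cn}$, and a union bound finishes the proof. □

## 5 Concluding Remarks

In the random signal model studied here, the first significant jump acts as a test of density: a jump appears once there are fewer than about $\log n$ magnitudes per interval of length $\tau$, whether they are true or false. The natural jump size is therefore of order $\log n/m$, measured against a typical nonzero. With a small constant in front, it strictly improves the limiting transition of BP. The published size for Gaussian signals is smaller by a factor of order $\sqrt{\log n}$, which leads to (3).

These results do not conflict with the experiments in [19], because the convergence in (3) is extremely slow. For $\rho=1/30$ one finds $\psi\approx0.15$ and $K_*\approx1.9$. The correction term then exceeds the leading term at any practical $n$, so (3) should not be used as a numerical prediction.

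Three cases remain open. We have not shown that the cap in Theorem 4.3(b) is inactive w.h.p., although it plays no role in part (a) or when $T=1$. Theorems 4.2 and 4.3 do not cover a number of iterations that grows with $n$. Theorem 4.4 does not cover $\lambda\ge1$.

## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference, 3 (2014).

[2] K. Asgari, A. Montanari, and B. Saeed, *Local minima of the empirical risk in high dimension: general theorems and convex examples*, arXiv:2502.01953.

[3] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[4] M. Bayati and A. Montanari, *The LASSO risk for Gaussian matrices*, IEEE Trans. Inform. Theory, 58 (2012).

[5] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys., 325 (2014).

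[6] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[7] E. J. Candès, M. B. Wakin, and S. P. Boyd, *Enhancing sparsity by reweighted $\ell_1$ minimization*, J. Fourier Anal. Appl., 14 (2008).

[8] S. Chatterjee, *A note about the uniform distribution on the intersection of a simplex and a sphere*, J. Topol. Anal., 9 (2017).

[9] D. L. Donoho, A. Maleki, and A. Montanari, *Message-passing algorithms for compressed sensing*, Proc. Natl. Acad. Sci. USA, 106 (2009).

[10] D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc., 22 (2009).

[11] D. Dubhashi and D. Ranjan, *Balls and bins: a study in negative dependence*, Random Structures Algorithms, 13 (1998).

[12] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. 1317, Springer, 1988.

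[13] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, *Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm*, arXiv:1111.1396.

[14] L. Miolane and A. Montanari, *The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning*, arXiv:1811.01212.

[15] R. Schneider and W. Weil, *Stochastic and Integral Geometry*, Springer, 2008.

[16] S. J. Szarek, *On Kashin's almost Euclidean orthogonal decomposition of $\ell_n^1$*, Bull. Acad. Polon. Sci., 26 (1978).

[17] C. Thrampoulidis, S. Oymak, and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, Proc. COLT, 2015.

[18] R. J. Tibshirani, *The lasso problem and uniqueness*, Electron. J. Stat., 7 (2013).

[19] Y. Wang and W. Yin, *Sparse signal reconstruction via iterative support detection*, SIAM J. Imaging Sci., 3 (2010); arXiv:0909.4359.

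[20] W. Xu and A. Tang, *On the scaling law for compressive sensing and its applications*, arXiv:1010.2236.
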